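# A dichotomy in the first passage of a Brownian process through a rough boundary: which spike times survive a change of noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first passage time of a Brownian process through a rough boundary can have a singular law. An integrate-and-fire neuron then fires on a set of times of measure zero, which is an idealized temporal code. We ask whether this set stays the same when the amplitude of the internal noise changes, and we answer for every continuous boundary. Call a time a *cliff* if the boundary falls into it at least as fast as a square root. On the cliffs, the laws at all noise amplitudes have the same null sets, which we identify. Off the cliffs, the singular parts at any two distinct amplitudes are mutually singular. A concave modulus of continuity $\omega$ admits a boundary for which some singular part survives a change of noise if and only if $\int_0^1 dr/(\sqrt r\,\omega(r))<\infty$. A frozen white-noise input falls on the other side of this test: for any two given noise amplitudes, the laws are almost surely mutually singular.

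---

Start a Brownian process $\sigma W$ below a continuous curve $L$ and record when it first touches the curve. If $L$ is Hölder continuous with exponent $H>1/2$, this time has a continuous density [1, 2]. For rougher curves it may have no density at all. Taillefumier and Magnasco [1, 3] proposed this change as a model for the passage from rate codes to temporal codes, motivated by the reliable spike timing of neurons under fluctuating inputs [4]. In their setting $L$ encodes a repeated stimulus and $\sigma$ is the neuron's internal noise. On geometric and numerical grounds, they argued that for $H<1/2$ the spike histogram consists of infinitely sharp peaks, among which noise only redistributes the mass.

Much is known about how the first-passage law, or caloric measure, compares with Lebesgue measure. Kaufman and Wu [5] built a $1/2$-Hölder boundary for which it, its adjoint and Lebesgue measure are mutually singular. Lewis and Silver [6] found the sharp Dini condition on the modulus of continuity that ensures absolute continuity. For parabolic Lipschitz graphs, quantitative absolute continuity is characterized in [7, 8], and qualitative absolute continuity by Bortz, Egert, Ferris and Saari [9]. When the boundary is itself a Brownian path, singularity was proved by Krylov [10] under a restriction on the amplitudes, and by Benjamini and Shamov [11] for all amplitudes.

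These results leave open a question raised by the neural interpretation. Suppose the spikes are confined to a null set at each of two noise levels. *Is it the same set?* If not, a downstream observer who has learned the admissible spike times at one noise level will never see them at the other. We have not found this question treated for general boundaries.

## First passage at two noise levels

Throughout, a *boundary* is a continuous function $L:[0,\infty)\to\mathbb R$ with $L(0)>0$, and $W$ is a standard Brownian motion from $0$. With $\beta=1/\sigma$, put
$$\tau_\beta=\inf\{t:W_t=\beta L(t)\},$$
and let $\mu_\beta$ be its law restricted to $(0,\infty)$. Lebesgue measure is written $|\cdot|$.

In the leaky integrate-and-fire neuron, the input is absorbed into $L$ and the remaining voltage is an Ornstein–Uhlenbeck process [1]. By Girsanov's theorem, its law on bounded time intervals is equivalent to that of $\sigma W$. Our results concern only null sets, so they hold for any leak.

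The picture in [1] has a "geometrical optics" part, in which walkers run into the descending flanks of the boundary, and a "diffractive" part, in which they turn corners. We make the first part precise through the set of **cliffs**
$$G=\Big\{t>0:\ \liminf_{s\downarrow0}\frac{L(t-s)-L(t)}{\sqrt s}>0\Big\}.$$

Heuristically, there are two ways for the noise level not to matter. At a cliff, the boundary sweeps through walkers that are nearly at rest. On a flat stretch, the boundary looks the same after any vertical rescaling. The first mechanism should give a singular law and the second a density. We show that there is no third mechanism.

## Results

**Theorem 1.** *Let $L$ be any boundary.*

*(a) $|G|=0$. For every $\beta>0$ and every Borel set $A\subset G$, we have $\mu_\beta(A)>0$ if and only if $|L(A)|>0$.*

*(b) Let $\beta_1\ne\beta_2$ be positive. If a finite measure $\nu$ satisfies $\nu\ll\mu_{\beta_1}$, $\nu\ll\mu_{\beta_2}$ and $\nu(G)=0$, then $\nu$ is absolutely continuous with respect to Lebesgue measure.*

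Every first-passage law therefore splits as
$$\mu_\beta=\mu_\beta^{\rm rate}+\mu_\beta^{\rm cliff}+\mu_\beta^{\rm diff}.$$
The first term has a density. The second is the restriction to $G$; it is singular, and its null sets do not depend on $\beta$. The third is the remaining singular part, and it is singular to $\mu_{\beta'}$ for **every** $\beta'\neq\beta$.

We next determine how rough the boundary must be for the second term to appear. Say that $L$ has modulus $\omega$ if $|L(t)-L(s)|\le C_T\,\omega(|t-s|)$ for all $T$ and all $s,t\le T$ with $|t-s|\le1$.

**Theorem 2.** *Let $\omega$ be continuous, concave and strictly increasing on $[0,1]$, with $\omega(0)=0$. If*
$$\int_0^1\frac{dr}{\sqrt r\,\omega(r)}=\infty,$$
*then for every boundary with modulus $\omega$, the singular parts of the laws $\mu_\beta$, $\beta>0$, are pairwise mutually singular. If the integral is finite, there is a boundary with modulus $\omega$ for which $\mu_\beta^{\rm cliff}\neq0$ for all $\beta$.*

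For $\omega(r)=\sqrt r\log^\gamma(1/r)$ near zero, the integral is finite exactly when $\gamma>1$. The first case thus covers all $1/2$-Hölder boundaries ($\gamma=0$) and Brownian paths ($\gamma=1/2$).

**Corollary 3.** *Let $L(t)=l-\int_0^te^{-\alpha(t-s)}dB_s$, where $l>0$, $\alpha\ge0$, and $B$ is a frozen Brownian path independent of $W$. Fix $\beta>0$. For almost every $B$, the law $\mu_\beta$ is singular to $\mu_{\beta'}$ for all $\beta'\ne\beta$ simultaneously.*

The proofs are in the Appendix. Theorem 1(b) has three main steps.

1. A strict form of log-concavity shows that a spike time shared by two noise levels is shared by all intermediate ones. It also shows that the noise paths leading to that time differ by a finite-energy shift.
2. Off the cliffs, this forces the boundary to be flat near shared times, up to errors summable to some high power.
3. The integral equation for the first-passage law is then extrapolated from finitely many values of $\beta$ to $\beta=0$. There the boundary drops out, and the resulting estimate excludes singular measures.

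## Discussion

A temporal code can be sharp without being robust. At the white-noise critical point of [1], spikes fall on a null set, but any change of the internal noise moves them to a disjoint null set. Given the stimulus and two candidate noise levels, one exactly observed spike time decides between them without error.

The picture of fixed peaks with noise-dependent weights is valid, at the level of null sets, for exactly one component of the singular part: the cliffs. That component can appear only for boundaries rougher than $\sqrt r\log(1/r)$. This places the onset of robust timing at $H=1/2$, with an explicit logarithmic correction.

The theorems do not decide which boundaries have singular laws, and they do not compare the absolutely continuous parts at different noise levels. They are also statements at infinite temporal resolution. We give no rate at which binned histograms separate.

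## Appendix: Proofs

A measure is *shared* by $\beta_1$ and $\beta_2$ if it is absolutely continuous with respect to both laws. When $\beta$ is fixed we write $\tau=\tau_\beta$ and $\mu=\mu_\beta$, and we call $D_u=\beta L(u)-W_u$ the *depth*. Martingales of the Brownian filtration $(\mathcal F_u)$ are taken continuous. Constants $c,C$ may change from line to line.

### Records and Changes of Boundary

Let $Y=W-\beta L$. Let $\mathrm{Rec}$ be the set of $t>0$ such that $Y_s<Y_t$ for all $s<t$ close enough to $t$.

**Lemma 1.** *For Borel $A$, $\mu(A)=0$ if and only if $|Y(A\cap\mathrm{Rec})|=0$ almost surely.*

*Proof.* For rational $q>0$ and $a>0$, let $T^{q,a}$ be the first time after $q$ at which $Y=Y_q+a$. The Markov property gives
$$\mu(A\cap(q,\infty))=\int_0^\infty \mathbb P(T^{q,a}\in A)\,\mathbb P(\tau>q,\,D_q\in da).$$
The integrating measure is equivalent to Lebesgue measure on $(0,\infty)$, since a Brownian bridge with endpoints below the boundary stays below it with positive probability. Hence
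$$\mu(A)=0\iff \mathbb P(T^{q,a}\in A)=0\ \text{ for all rational }q\text{ and almost all }a. \tag{1}$$
The finite times $T^{q,a}$ are exactly the elements of $\mathrm{Rec}$, so Fubini's theorem concludes. ∎

This criterion does not involve the starting point. For a periodic boundary, all the transition kernels of the first-passage Markov chain of [1] therefore have the same null sets as $\mu$ wrapped around one period. So does the stationary spike histogram, and Theorem 1 applies to it too.

**Lemma 2.** *Let $K\subset(0,\infty)$ be compact, and let $\tilde L$ be a $1/2$-Hölder boundary equal to $L$ on $K$, with first-passage law $\tilde\mu$. Then $\mu|_K\ll\tilde\mu$.*

*Proof.* For $s\notin K$ with $s<\max K$, let $s'$ be the next point of $K$. Suppose $\tau>s$ and $W_s\ge\beta\tilde L(s)-\sqrt{s'-s}$. Then $W_{s'}>\beta L(s')$ with conditional probability at least a constant $c>0$, and in that case $\tau\notin K$.

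On $\{\tau\in K\}$, the martingale $\mathbb P(\tau\in K\mid\mathcal F_s)$ tends to $1$ as $s\uparrow\tau$. So, almost surely on this event, $W_s\le\beta\tilde L(s)-\sqrt{s'-s}$ for all rational $s\notin K$ just before $\tau$. By continuity the same holds for all such real $s$. For $s\in K$ with $s<\tau$, we have $W_s<\beta\tilde L(s)$ directly.

Thus $\tau$ is the first passage through $\beta\tilde L$ after some rational time $q$. Since $W_q$ has a density, (1) applied to $\tilde L$ gives the claim. ∎

### First Passage on the Cliffs

*Proof of Theorem 1(a).* The set $G$ is a countable union of compact sets
$$K=\{t\in[a',b]:\ L(s)\ge L(t)+c\sqrt{t-s}\ \text{ for all }s\in[a,t]\},\qquad 0\le a<a'<b,\ c>0, \tag{2}$$
so it suffices to treat one of them. The function $L$ is strictly decreasing on $K$. An $r$-separated subset of $K$ has $O(r^{-1/2})$ points, so $|K|=0$. The lengths $\ell_j$ of the bounded gaps of $K$ satisfy
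$$\sum_j\sqrt{\ell_j}\le c^{-1}\operatorname{osc}(L;[a,b])<\infty. \tag{3}$$

Let $e_j$ be the oscillation of $W$ on the $j$th gap. By (3), $\sum e_j<\infty$ almost surely. For $s<t$ in $K$, the increment $W_t-W_s$ is the sum of the increments over the gaps between them. For a fixed pair this holds almost surely because $|K|=0$, and by continuity it holds for all pairs at once.

Let $F=L(K)$, and let $T:F\to K$ be the inverse of $L$. The gaps of $F$ correspond to those of $K$. Interpolated linearly across them, $W\circ T$ is absolutely continuous, with derivative zero almost everywhere on $F$. So $Y\circ T$ is the restriction to $F$ of an absolutely continuous function with derivative $-\beta$ almost everywhere on $F$. Consequently, for Borel $A\subset K$,
$$|Y(A)|=0\iff|L(A)|=0.$$

By Lemma 1, it remains to show that $T(y)\in\mathrm{Rec}$ for almost every $y\in F$. Let $\Psi$ be an absolutely continuous function whose derivative vanishes on $F$ and which increases linearly by $e_j$ across the $j$th gap of $F$. Take a density point $y$ of $F$ with $\Psi'(y)=0$, and put $t=T(y)$. For $s<t$ near $t$, let $s^-\le s\le s^+$ be the nearest points of $K$. Then
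$$|W_s-W_t|\le\Psi(L(s^-))-\Psi(y)=o(L(s^-)-y),\qquad L(s)-y\ge L(s^+)-y>0.$$
Since $y$ is a density point, $L(s^-)-y\sim L(s^+)-y$. Hence $|W_s-W_t|=o(L(s)-L(t))$, which gives $Y_s<Y_t$. ∎

### The Walker Conditioned on Its Passage Time

Let $\mathbb P^t$ be a regular conditional law of $W$ given $\tau=t$. Looking backward from $t$, put
$$f(s)=f_t(s)=L(t-s)-L(t),\qquad z(s)=W_{t-s}-W_t,$$
so that $D_{t-s}=\beta f(s)-z(s)$.

For $\mu$-almost every $t$, the law $\mathbb P^t$ has the following Gibbs property. For $0<u<v<t$, given the path outside $(u,v)$, the path inside is a Brownian bridge conditioned to stay below $\beta L$. For rational $u,v$ this holds because, on $\{\tau>v\}$, the time $\tau$ is a function of the path after $v$. It then passes to subintervals.

We also use monotonicity [12, Lemmas 2.6–2.7]: a Brownian bridge conditioned to stay below a curve is stochastically increasing in the curve and in its endpoints.

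**Lemma 3.** *For $\mu$-almost every $t$, the following hold, with constants uniform for $t$ in compact subsets of $(0,\infty)$.*

*(i) If $\ell$ is affine and $\ell\le\beta f$ on $[0,t]$, then $\mathbb E^t(\ell(s)-z(s))^+\le C\sqrt s$ for $0<s<t$.*

*(ii) If $f(s)\ge-M\sqrt s$ on $[0,t]$, then $\mathbb E^t z(s)^-\le(\beta M+C)\sqrt s$. Moreover, for each $B>0$ there are $B',c>0$ such that*
$$\mathbb P^t\big(-B'\sqrt s\le z(s)\le-B\sqrt s\big)\ge c,\qquad 0<s\le t/2.$$

*Proof.* Apply monotonicity on $[\epsilon,t-\epsilon]$ and let $\epsilon\to0$. For (i), lower the curve to $\ell$, and lower the endpoints below $\ell$ if necessary. We have $\ell(0)\le0$ and $\ell(t)-z(t)\le\beta L(0)$. So $\ell-z$ is stochastically dominated by a three-dimensional Bessel bridge from $0$ to $\beta L(0)$. The mean of this bridge at time $s$ is at most $\sqrt{3s}+\beta L(0)s/t$.

For (ii), apply (i) to the tangent at $s$ of the convex function $-\beta M\sqrt{\cdot}$. This gives the first bound. Removing the curve shows that $z$ is dominated by a free bridge from $0$ to $-\beta L(t)$, so $\mathbb P^t(z(s)\le-B\sqrt s)\ge2c$. Now choose $B'$ by Markov's inequality. ∎

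### Convexity in the Noise Level

Log-concavity of integrate-and-fire likelihoods was exploited by Paninski, Pillow and Simoncelli [13]. We need the strict Gaussian form familiar from Maurey's proof of concentration [14].

Let $\mathcal H$ be the Cameron–Martin space, with $\|h\|^2=\int h'^2$ and $\|h\|=\infty$ off $\mathcal H$. If $A,A'\subset C[0,T]$ are compact and $\|w-w'\|\ge R$ for all $w\in A$ and $w'\in A'$, then for $0<\theta<1$,
$$\mathbb P\big((1-\theta)A+\theta A'\big)\ge e^{\theta(1-\theta)R^2/2}\,\mathbb P(A)^{1-\theta}\,\mathbb P(A')^\theta. \tag{4}$$
In finite dimensions this is the Prékopa–Leindler inequality applied to the Gaussian density. To pass to paths, apply it to dyadic polygonal interpolations. By compactness, the minimal distances increase to the true minimal distance, and the cylinder sets decrease to the compact sets.

We also use Hardy's inequality in the form
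$$\sum_{n\ge0}2^n\Big(\int_{|u-t|\le2^{1-n}}|h'(u)|\,du\Big)^2\le C\|h\|^2. \tag{5}$$

**Lemma 4.** *Let $\nu$ be shared by $\beta\ne\beta'$.*

*(i) $\nu\ll\mu_{\beta''}$ for every $\beta''$ between $\beta$ and $\beta'$.*

*(ii) For $\nu$-almost every $t$, almost surely given $\tau_\beta=t$, there is $h\in\mathcal H$ with $\tau_{\beta'}(W+h)=t$.*

*Proof.* Write $\beta''=(1-\theta)\beta+\theta\beta'$ with $0<\theta<1$. Let $A,A'\subset C[0,T]$ be compact sets on which $\tau_\beta$ and $\tau_{\beta'}$, respectively, are continuous with values in $[1/T,T-1]$. Suppose that the images $\lambda,\lambda'$ of $\mathbb P|_A$ and $\mathbb P|_{A'}$ under these maps are not mutually singular.

We claim that $\mu_{\beta''}(\tau_\beta(A))>0$, and that some $w\in A$ and $w'\in A'$ satisfy $\tau_\beta(w)=\tau_{\beta'}(w')$ and $w-w'\in\mathcal H$.

The claim implies the lemma. By Lusin's theorem, any two measurable sets of paths with non-singular images contain such compact sets. For (i), start from $\{\tau_\beta\in N\}$ and $\{\tau_{\beta'}\in N\}$, where $\nu(N)>0$. For (ii), start from the set of paths that admit no such $h$, and the set of all paths. The former is measurable because its complement is analytic, and the claim shows that its image is singular to $\mu_{\beta'}$.

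To prove the claim, let $r=2^{-n}$. For a dyadic interval $I=[a,a+r)$, put $I^*=[a-r,a+r]$, and set $Z_n(t)=r^{-1/2}\operatorname{osc}(W;I^*)$ for $t\in I$. The variable $(\sum_{n\le N}Z_n(t)^2)^{1/2}$ has mean $O(\sqrt N)$. By (5), it is $C$-Lipschitz along $\mathcal H$. As $t$ ranges over $[0,T]$, there are $O(2^N)$ such variables. Gaussian concentration bounds the mean of their maximum by $C\sqrt N$. Hence
$$\sum_{n\le N}\mathbb E\big[Z_n(\tau_\beta\wedge T)+Z_n(\tau_{\beta'}\wedge T)\big]\le CN.$$

Let $A_I=\{w\in A:\tau_\beta\in I,\ \operatorname{osc}(w;I^*)\le B\sqrt r\}$, and define $A'_I$ likewise. Let $a_0>0$ be the mass of $\lambda\wedge\lambda'$. By the last display and Markov's inequality, for some fixed $B$ and infinitely many $n$,
$$\sum_I\min(\mathbb P(A_I),\mathbb P(A_I'))\ge a_0/2.$$

Let $L$ attain its minimum over $[a,a+r]$ at $s_*$. Every path in $(1-\theta)A_I+\theta A_I'$ lies in
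$$S_I=\{\tau_{\beta''}>a-r,\ \ W_{a-r}\ge\beta''L(s_*)-B\sqrt r\}.$$
Given $S_I$, the event $W_{s_*}\ge\beta''L(s_*)$ has probability at least $\mathbb P(W_1\ge B)$. Therefore $\mathbb P(S_I)\le C\mu_{\beta''}(I^*)$.

Let $R_n$ be the infimum of $\|w-w'\|$ over all $I$, $w\in A_I$ and $w'\in A'_I$. Apply (4) to compact subsets of $A_I$ and $A_I'$, and sum over $I$. For our infinitely many $n$,
$$\tfrac12a_0\,e^{\theta(1-\theta)R_n^2/2}\le C\,\mu_{\beta''}\{t:\operatorname{dist}(t,\tau_\beta(A))\le2r\}.$$
Since $\tau_\beta(A)$ is compact, letting $n\to\infty$ proves the first assertion. The display also bounds $R_n$. The second assertion follows by compactness and lower semicontinuity of $\|\cdot\|$. ∎

From now on, let $\nu$ be shared by $\beta_1<\beta_2$, and fix
$$\beta=(\beta_1+\beta_2)/2,\qquad\delta=(\beta_2-\beta_1)/2.$$
By Lemma 4, $\nu\ll\mu$. Moreover, for $\nu$-almost every $t$, $\mathbb P^t$-almost surely there are $h_1,h_2\in\mathcal H$ with
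$$z(s)\le\beta_if(s)+|h_i(t-s)-h_i(t)|,\qquad i=1,2.$$
Combining the two inequalities and using (5),
$$\sum_nv_n^2<\infty,\qquad\text{where }\ v_n=2^{n/2}\sup_{s\le2^{-n}}\big(\delta|f(s)|-D_{t-s}\big)^+. \tag{6}$$
In words, the walker keeps clear of the boundary wherever the boundary differs from its final height.

### Reduction to Hölder Boundaries

**Lemma 5.** *If $\nu\ne0$ and $\nu(G)=0$, then $L$ is $1/2$-Hölder on some compact set $K\subset(0,\infty)$ with $\nu(K)>0$.*

*Proof.* Fix a $\nu$-typical $t$.

*Step 1. There is $M\ge1$ with $f(s)\ge-M\sqrt s$ on $[0,t]$.*

Consider the greatest convex minorant of $f$ on $[0,t]$. It is affine between its points of contact with $f$. Since $-M\sqrt s$ is convex, the bound holds everywhere if it holds at the contact points. So if it fails for every $M$, there are contact points $s_n\to0$ with $f(s_n)/\sqrt{s_n}\to-\infty$.

Lemma 3(i), applied to a supporting line at $s_n$, gives $\mathbb E^tD_{t-s_n}\le C\sqrt{s_n}$. But (6) gives $D_{t-s_n}/\sqrt{s_n}\to\infty$ almost surely. This contradicts Fatou's lemma.

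*Step 2. For any such integer $M$, the function $g(r)=\min_{r\le s\le t}(f(s)+2M\sqrt s)$ satisfies $g(r)\le10M\sqrt r$ for all small $r$.*

Consider the inequality
$$D_u\ge\delta|L(u)-L(\tau)|-\tfrac{\delta}{30}\sqrt{\tau-u}. \tag{7}$$
For rational $q$, let $E_q$ be the event that $q<\tau<\infty$ and (7) holds on $[q,\tau]$. By (6), some $E_q$ occurs $\mathbb P^t$-almost surely.

Let $\pi(u,x)$ be the probability that an unconditioned walker started at $(u,x)$ violates (7) at some time before a finite first passage. For rational $u>q$, on $\{\tau>u\}$,
$$\mathbb P(E_q\mid\mathcal F_u)\le1-\pi(u,W_u).$$
On $E_q$, the left side tends to $1$ as $u\uparrow\tau$. Since $t$ is typical,
$$\pi(u,W_u)\to0\quad\text{as }u\uparrow t\text{ through the rationals},\quad\mathbb P^t\text{-almost surely}. \tag{8}$$

Suppose the assertion of Step 2 fails. The function $g$ is continuous and nondecreasing. Since $t\notin G$, there are $r_n'\to0$ with $g(r_n')\le3M\sqrt{r_n'}$. Let $r_n$ be the largest $r<r_n'$ with $g(r)=10M\sqrt r$. Monotonicity gives $r_n'>2r_n$, so $g(r)\le10M\sqrt r$ on $[r_n,2r_n]$.

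Rescale time by $r_n$ and space by $\sqrt{r_n}$. Put $\Gamma(s)=10M-2M\sqrt s$ and $\eta=\delta/(16\beta)$. The values of $g$ at $1$ and $1+\eta$ give
$$f\ge\Gamma\ \text{ on }[1,400],\qquad f(s_*)\le\Gamma(s_*)+5M\eta\ \text{ for some }s_*\ge1+\eta.$$
Step 1 forces $s_*\le200$. Choose $y\in\{2M,6M\}$ with $|y-f(s_*)|\ge2M$.

Choose $S\in[300,400]$ so that $u_n=t-Sr_n$ is rational. By Lemma 3(ii), there is $B''$ such that the event
$$z(S)/\beta\in[-B'',-31M]$$
has $\mathbb P^t$-probability bounded below uniformly in $n$.

Start an unconditioned walker from such a state, and measure its height by $W/\beta-L(t)$, rescaled. As $s$ decreases from $S$ to $0$, consider a curve that starts at the walker's position and

- stays below $\Gamma-2M\eta$ on $[1,S]$;
- equals $\Gamma-2M\eta$ on $[1+\eta,200]$;
- equals $y$ on $[0,1]$.

Such a curve exists with Lipschitz constant independent of $n$. So the walker stays within $M\eta$ of it with probability at least some $c_1>0$.

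A walker that does so survives until $s=1$. At $s=0$ it is above the boundary. Hence it is absorbed at some $s\in(0,1)$, at a height within $M\eta$ of $y$. At the time $u$ corresponding to $s_*$, it has
$$D_u\le8\beta M\eta=\delta M/2,\qquad|L(u)-L(\tau)|\ge M,\qquad\tau-u\le200.$$
This violates (7). Thus, with positive $\mathbb P^t$-probability, $\pi(u_n,W_{u_n})\ge c_1$ infinitely often, contradicting (8).

*Step 3.* Choose a compact $K$ with $\nu(K)>0$ on which Steps 1 and 2 hold with the same $M$, for all $r\le\operatorname{diam}K$. Let $t$ and $t'=t-r$ belong to $K$. Step 1 gives $f_t(r)\ge-M\sqrt r$. By Step 2, there is $s\ge r$ with
$$10M\sqrt r\ge f_t(s)+2M\sqrt s=f_t(r)+f_{t'}(s-r)+2M\sqrt s\ge f_t(r).\qquad∎$$

Suppose Theorem 1(b) is false. Passing to the singular part, we may take $\nu$ nonzero and singular. Restrict it to the set $K$ of Lemma 5, and extend $L|_K$ to a $1/2$-Hölder boundary. By Lemma 2, $\nu|_K$ is still shared for the new boundary. It therefore suffices to reach a contradiction under the following assumptions:

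> $|L(t)-L(s)|\le M\sqrt{|t-s|}$ on $[0,\infty)$, and $\nu$ is nonzero, singular, compactly supported in $(0,\infty)$, and shared by $\beta_1<\beta_2$.

Statement (6) holds for the new boundary as well, by Lemma 4.

### Flatness of the Boundary at Shared Times

For a $1/2$-Hölder boundary, Brownian scaling gives the following *tube estimate* in either time direction. A walker started at depth comparable to $d$ survives for a time comparable to $d^2$, and ends at any given depth comparable to $d$, with transition density at least $c/d$. Here $c$ depends only on $\beta M$ and the comparability constants.

**Lemma 6.** *There is an integer $k\ge2$ such that, on a set of points $s$ of positive $\nu$-measure,*
$$\int_0^1\Big(\frac{|L(s+u)-L(s)|}{\sqrt u}\Big)^k\frac{du}u\le C. \tag{9}$$

*Proof.* We first prove a backward version. Fix a typical $t$, and write $r=2^{-n}$. Let $s_n$ maximize $|f|$ on $[r/2,r]$, and put $\epsilon_n=|f(s_n)|/\sqrt r\le M$. Define
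$$A_n=\{D_{t-s_n}\le\delta\epsilon_n\sqrt r/2\},\qquad B_n=\{D_{t-r/4}\le B\sqrt r,\ D_{t-2r}\le B\sqrt r\}.$$
By Lemma 3(ii), we can fix $B$ so that $\mathbb P^t(B_n)\ge3/4$ for large $n$.

Condition on the path outside the backward window $[r/4,2r]$. We claim that on $B_n$, the conditional probability of $A_n$ is at least $c\epsilon_n^p$, with $c,p>0$ independent of $n$ and $t$. By monotonicity, we may put both endpoints at depth exactly $B\sqrt r$. It then suffices to bound from below the probability that the free bridge both survives and realizes $A_n$.

Let $d$ be a small constant multiple of $\epsilon_n\sqrt r$. Require depth in $[d,2d]$ at $s_n$. Also require depth in $[2^jd,2^{j+1}d]$ at $s_n\pm4^jd^2$, for every $j\ge0$ with $4^jd^2\le r/8$. There are $O(1+\log(M/\epsilon_n))$ steps, and by the tube estimate each costs a constant factor. This proves the claim.

On $A_n$ we have $v_n\ge\delta\epsilon_n/2$. So (6) gives $\sum\epsilon_n^2\mathbf 1_{A_n}<\infty$ almost surely. For $n$ in a fixed class modulo $4$ the windows are disjoint, and the events $A_n$ are independent given the path outside them. An almost surely finite sum of independent, uniformly bounded, nonnegative variables has finite mean. Hence
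$$\sum_n\epsilon_n^{p+2}\mathbf 1_{B_n}<\infty\quad\text{almost surely}.$$
Choose an event of probability at least $1/2$ on which this sum is bounded. It meets each $B_n$ with probability at least $1/4$, so $\sum\epsilon_n^{p+2}<\infty$.

Fix an integer $k\ge p+2$. The numbers $\epsilon_n^-(t)=2^{n/2}\max_{s\le2^{-n}}|f_t(s)|$ are at most $\sum_{j\ge0}2^{-j/2}\epsilon_{n+j}$, so their $k$th powers are summable too. Choose a compact $K$ with $\nu(K)>0$ and an $n_0$ such that $\sum_{n\ge n_0}\epsilon_n^-(t)^k$ is bounded on $K$.

To reverse the direction of time, we use the doubling property
$$\mu([a,a+3r))\le C\mu([a+2r,a+3r)), \tag{10}$$
valid for $a$ near $K$ and small $r$. To prove it, note that by Lemma 3(ii), given $\tau=t\in[a,a+3r)$, the depth at time $a-r$ is comparable to $\sqrt r$ with probability at least $c$. From such a depth, the tube estimate gives absorption during $[a+2r,a+3r)$ with probability at least $c$.

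Call a dyadic interval $I$ of length $r=2^{-n}$ *good* if $I'=I+2r$ satisfies $\mu(I')\le2\mu(I'\cap K)$. By (10) and the density theorem for $\mu$, for $\mu$-almost every $s\in K$ all small dyadic intervals containing $s$ are good.

Put $\epsilon_n^+(s)=2^{n/2}\max_{u\le r}|L(s+u)-L(s)|$. For $s\in I$ and $t\in I'$, we have $\epsilon_n^+(s)\le4\epsilon_{n-2}^-(t)$. Summing over large $n$ and using (10),
$$\sum_n\sum_{I\text{ good},\ I\cap K\ne\emptyset}\int_I(\epsilon_n^+)^k\,d\mu\le C\sum_n\int_K(\epsilon_{n-2}^-)^k\,d\mu<\infty.$$
Thus $\sum_n\epsilon_n^+(s)^k<\infty$ for $\mu$-almost every $s\in K$, which implies (9). ∎

Fix distinct $b_1,\dots,b_k\in[\beta_1,\beta_2]$. By Lemmas 4(i) and 6, after a further restriction we may assume that (9) holds $\nu$-almost everywhere and that every density $d\nu/d\mu_{b_j}$ is bounded.

### Integral Equation and Extrapolation to a Flat Boundary

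We use a differentiated form of the Volterra equation for the first-passage law; see [1, 15] for this family of equations. Let $p(u,x)$ be the heat kernel, extended by zero for $u\le0$, and put
$$Q_r(u,x)=r\,(\partial_x^3p)(u,\sqrt r+x).$$
By homogeneity,
$$|\partial_x^iQ_r(u,x)|\le C_i\,r\,\big(|u|+(\sqrt r+x)^2\big)^{-2-i/2}. \tag{11}$$

For $b\ge0$, $t>0$ and $0<r\le1$, define
$$X_b(t,r)=\int Q_r\big(t-s,\ b(L(t)-L(s))\big)\,\nu(ds),$$
and set $X_b=0$ for $t\le0$. At $b=0$ the boundary disappears:
$$X_0(\cdot,r)=\psi_r*\nu,\qquad \psi=\partial_x^3p(\cdot,1),\qquad\psi_r(u)=r^{-1}\psi(u/r).$$

Let $m=\nu+\sum_j\mu_{b_j}$, and put
$$\Theta(t,r)=1+\sup_{R\ge r}\frac{m([t-R,t+R])}R,\qquad\|X\|_*^2=\int_0^1\!\!\int_{\mathbb R}\frac{X(t,r)^2}{\Theta(t,r)}\,dt\,\frac{dr}r.$$

**Lemma 7.** $\|X_0\|_*<\infty$.

*Proof.* We first show that $\|X_b\|_*<\infty$ for $b=b_j$. In this part, $\tau$, $\mu$ and $D$ refer to $b$.

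The function $\varphi(s,w)=Q_r(t-s,bL(t)-w)$ solves the backward heat equation away from the point $(t,bL(t)+\sqrt r)$, which lies above the boundary. For $s\le\tau\wedge t$, put $\rho_s=r+t-s+D_s^2$. The Hölder bound gives
$$\sqrt r+D_s\le|\sqrt r+bL(t)-W_s|+bM\sqrt{t-s}.$$
Hence, by (11),
$$|\varphi(0,0)|\le Cr(1+t)^{-2},\qquad|\varphi_w(s,W_s)|\le Cr\rho_s^{-5/2}.$$

Let $g=d\nu/d\mu$, with $g(\infty)=0$. By martingale representation, $g(\tau)=\mathbb Eg(\tau)+\int_0^\tau\zeta_s\,dW_s$ with $\mathbb E\int_0^\tau\zeta_s^2\,ds<\infty$. Itô's formula and isometry give
$$X_b(t,r)=\mathbb E[g(\tau)\varphi(\tau,W_\tau)]=\varphi(0,0)\,\mathbb Eg(\tau)+\mathbb E\int_0^{\tau\wedge t}\zeta_s\,\varphi_w(s,W_s)\,ds. \tag{12}$$

A walker at depth at most $d$ is absorbed within time $d^2$ with probability at least $c$. So $\mathbb P(\tau>s,\,D_s\le d)\le C\mu([s,s+d^2])$. Integrate this over $s\in[t-R,t]$, and sum over dyadic $d\le\sqrt R$ with weight $1/d$. For $R\ge r$, we get
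$$\mathbb E\int_0^{\tau\wedge t}\mathbf 1_{\{\rho_s\le R\}}\frac{ds}{D_s}\le C\sqrt R\,\mu([t-R,t+R])\le CR^{3/2}\,\Theta(t,r).$$
Summing over $R=2^ir$ yields $\mathbb E\int_0^{\tau\wedge t}r\rho_s^{-5/2}D_s^{-1}\,ds\le C\Theta$. Cauchy–Schwarz in (12) now gives
$$\frac{X_b^2}{\Theta}\le\frac{Cr^2}{(1+t)^4}+C\,\mathbb E\int_0^{\tau\wedge t}\zeta_s^2\,D_s\,r\rho_s^{-5/2}\,ds.$$
For every $D>0$,
$$\int_0^\infty\!\!\int_s^\infty D\,r\,(r+t-s+D^2)^{-5/2}\,dt\,\frac{dr}r=\frac43.$$
Therefore $\|X_b\|_*<\infty$.

Now choose Lagrange weights $c_j$ such that $\sum c_jP(b_j)=P(0)$ for all polynomials $P$ of degree less than $k$. For $b\in[0,\beta_2]$ and $s<t$, the Hölder bound gives
$$t-s+\big(\sqrt r+b(L(t)-L(s))\big)^2\ge c\,(r+t-s).$$
By Taylor's theorem in $b$ and (11),
$$\Big|X_0-\sum_jc_jX_{b_j}\Big|\le C\mathcal E,\qquad \mathcal E(t,r)=\int_{s<t}\frac{r\,|L(t)-L(s)|^k}{(r+t-s)^{2+k/2}}\,\nu(ds).$$
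Also $\mathcal E\le M^k\int_{s<t}r(r+t-s)^{-2}\,\nu(ds)\le C\Theta$. Consequently,
$$\|\mathcal E\|_*^2\le C\iint\mathcal E\,dt\,\frac{dr}r\le C\int\nu(ds)\int_0^\infty\Big(\frac{|L(s+u)-L(s)|}{\sqrt u}\Big)^k\frac{du}{u(1+u)}.$$
This is finite by (9). ∎

### Absolute Continuity of the Shared Part

It remains to show that Lemma 7 is impossible for a nonzero singular measure. This is a square-function criterion in the spirit of Fefferman, Kenig and Pipher [16]. We prove it directly with a Calderón reproducing formula.

The function $\psi$ is the derivative of $2\partial_xp(\cdot,1)\in L^1\cap L^2$, so $\hat\psi(\xi)/\xi$ belongs to $L^2$. The real-linear map
$$\chi\mapsto\int_0^\infty\hat\psi(\xi)\hat\chi(\xi)\,\frac{d\xi}\xi$$
is continuous from real $L^2$ onto $\mathbb C$. It remains onto when restricted to any dense subspace. So we may choose a real $\chi\in C_c^\infty$ with mean zero for which this integral equals $1$.

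Define $\hat\Phi(\xi)=\int_1^\infty\hat\psi(r\xi)\hat\chi(r\xi)\,dr/r$ for $\xi\ne0$, and $\hat\Phi(0)=1$. Then $\hat\Phi$ is continuous, and both it and its derivative are in $L^2$. Hence $\Phi\in L^1\cap L^2$ and $\int\Phi=1$. Moreover,
$$\Phi_\epsilon=\Phi+\int_\epsilon^1\chi_r*\psi_r\,\frac{dr}r. \tag{13}$$

For $\lambda\ge1$, let $U$ be the open set where the uncentered maximal function of $m$ exceeds $\lambda$. Then $|U|\le C/\lambda$. Since $\nu\le m$ is singular, $U$ carries $\nu$. Therefore $\int_U\Phi_\epsilon*\nu\to\nu(\mathbb R)$ as $\epsilon\to0$.

Put $a(t,r)=\int_U\chi_r(x-t)\,dx$. By (13),
$$\nu(\mathbb R)\le|U|^{1/2}\|\Phi*\nu\|_2+\int_0^1\!\!\int|X_0\,a|\,dt\,\frac{dr}r. \tag{14}$$
Plancherel's theorem gives $\iint a^2\,dt\,dr/r\le C|U|\le C/\lambda$.

If $a(t,r)\ne0$, then the support of $\chi_r(\cdot-t)$ contains a point outside $U$, because $\chi$ has mean zero. In that case $\Theta(t,r)\le C\lambda$. Thus $\iint a^2\Theta\,dt\,dr/r\le C$, uniformly in $\lambda$.

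Split (14) at $r=r_0$ and apply Cauchy–Schwarz to each piece:
$$\nu(\mathbb R)\le C(r_0)\,\lambda^{-1/2}+C\,\|X_0\mathbf 1_{\{r<r_0\}}\|_*.$$
Let $\lambda\to\infty$, and then $r_0\to0$ using Lemma 7. We obtain $\nu=0$, a contradiction. This proves Theorem 1(b). ∎

### The Critical Modulus

*Proof of Theorem 2.* Suppose that $L$ has modulus $\omega$ and that two of the singular parts are not mutually singular. By Theorem 1, $|L(K)|>0$ for some set $K$ of the form (2).

Let $N(r)$ be the number of intervals of length $r$ needed to cover $K$. Since $|K|=0$, we have $N(r)\le C(1+\sum_j\min(1,\ell_j/r))$. So (3) gives $\int_0^1N(r)\,r^{-1/2}\,dr<\infty$. On the other hand, $0<|L(K)|\le CN(r)\,\omega(r)$. Hence $\int_0^1dr/(\sqrt r\,\omega(r))<\infty$.

Conversely, assume that the integral is finite. Normalize $\omega(1)=1$ and define $r_n$ by $\omega(r_n)=2^{-n}$. Concavity gives $r_{n+1}\le r_n/2$. Integrating over the intervals $[r_{n+1},r_n]$ then shows that $\sum2^n\sqrt{r_n}<\infty$.

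Build a Cantor set in $[0,1]$ by keeping the two end subintervals at each step, so that generation $n$ has $2^n$ intervals of length $r_n$. Let $F$ be the distribution function of the measure that gives each of them mass $2^{-n}$. The boundary $L=2-F$ has modulus $\omega$.

By Borel–Cantelli, almost every $y\in[0,1]$ satisfies $y-2^{-n}\lfloor2^ny\rfloor\ge\sqrt{r_{n-1}}$ for all large $n$. For such a $y$, let $F(t)=y$. Then for large $n$ and $s\in[r_n,r_{n-1}]$,
$$L(t-s)-L(t)\ge\sqrt{r_{n-1}}\ge\sqrt s.$$
So $t\in G$, and $|L(G)|=1$. Theorem 1(a) completes the proof. ∎

*Proof of Corollary 3.* Benjamini and Shamov [11, Theorem 3.1] proved that the first hitting time of $c+\kappa B$ by an independent Brownian motion has, given $B$, an almost surely singular law, for all fixed $c,\kappa>0$. On bounded intervals, the law of $L$ is equivalent to that of $l+B$. So $\mu_\beta$ is almost surely singular. By Lévy's theorem, $L$ almost surely has modulus $\sqrt{r\log(e/r)}$, for which the integral in Theorem 2 diverges. That theorem is deterministic, so it applies to all $\beta'\ne\beta$ at once. ∎
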